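\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{A Short Proof of the Generalization Bound for $\alpha$-loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Sypherd, Diaz, Sankar, and Kairouz for logistic regression under $\alpha$-loss, $\alpha\in[1,\infty]$. Integrating once in each coordinate of the parameter bounds the largest gap between the empirical and expected risk by an average of ordinary sampling errors. By Jensen's inequality, this gap then obeys Hoeffding's bound as if it were the error of a single sample mean. The proof uses no landscape theory, Rademacher complexity, or covering argument. It works for every sample size, assumes only boundedness, and removes the $\sqrt{\log n/n}$ term from the original bound.
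\end{abstract}

\section{Introduction}

A classifier is trained by minimizing its empirical risk, but it is judged by its expected risk. For a fixed classifier, Hoeffding's inequality \cite{hoeffding} shows that the two are close. The difficulty in any generalization bound is that the trained classifier depends on the sample.

In \cite{liao}, Liao \textit{et al.}~define $\alpha$-loss, a family that runs from log-loss to the probability of error. In \cite{source}, Sypherd \textit{et al.}~show that its margin form is classification-calibrated, and they bound the generalization gap of logistic regression at the local minimizers of the empirical risk. This bound \cite[Thm.~2]{source} is our subject. Its proof verifies four regularity conditions in order to apply a theorem of Mei \textit{et al.}~\cite{mei}, which pairs the critical points of the empirical risk with those of the expected risk.

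In \cite{journal}, Sypherd \textit{et al.}~obtain a bound that is uniform in the parameter. Theirs is the simplest published proof for $\alpha$-loss that we know. It uses Rademacher complexity, and so rests on symmetrization, the contraction lemma, and McDiarmid's inequality \cite[Ch.~26]{book}. Another standard route, available for any Lipschitz loss, takes a union bound over a net whose mesh shrinks with the sample size (see, e.g., \cite{sco}).

We prove the bound using only the fundamental theorem of calculus, Jensen's inequality, and Hoeffding's bound on a moment generating function. The tools are classical. Our integral identity is the elementary Sobolev embedding for mixed derivatives, familiar from the Koksma--Hlawka inequality \cite{hlawka}, here applied to the parameter instead of the data. Controlling a random function uniformly through an integral is the idea of Garsia \textit{et al.}~\cite{grr}, and Gonon \textit{et al.}~\cite{gonon} use Sobolev embeddings to obtain uniform Monte Carlo estimates. Our contribution is a form of this idea that proves the whole theorem, including its dependence on the confidence level, in a few lines. For completeness, we also derive the calibration theorem of \cite{source} from a single derivative. Finally, an independent argument in the Appendix gives a dimension-free constant.

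\section{Preliminaries}

\subsection{$\alpha$-loss}

Fix $\alpha\in[1,\infty]$, with $1/\infty:=0$. A prediction that gives probability $p$ to the correct label incurs the $\alpha$-loss \cite{liao}
\begin{equation}
\int_p^1 q^{-1/\alpha}\,dq=
\begin{cases}
-\log p & \alpha=1,\\
\frac{\alpha}{\alpha-1}\left(1-p^{1-1/\alpha}\right) & \alpha\in(1,\infty),\\
1-p & \alpha=\infty.
\end{cases}
\end{equation}
Let $\sigma(t)=1/(1+e^{-t})$. The margin $\alpha$-loss $\ell(t)$, written $\tilde l^\alpha(t)$ in \cite{source}, is this loss at $p=\sigma(t)$. It is infinitely differentiable on $\mathbb{R}$, and
\begin{equation}\label{eq:der}
\ell'(t)=-\sigma(t)^{1-1/\alpha}\sigma(-t)\in(-1,0).
\end{equation}

\subsection{Logistic Regression}

Let $B_d(r)$ be the closed Euclidean ball of radius $r>0$ about the origin of $\mathbb{R}^d$. The samples $(X_i,Y_i)$, $i=1,\ldots,n$, are independent copies of a pair $(X,Y)$ with values in $B_d(r)\times\{-1,1\}$. The soft classifier $g_\theta(x)=\sigma(\theta\cdot x)$ gives the label $y$ probability $\sigma(y\,\theta\cdot x)$, because $1-\sigma(t)=\sigma(-t)$. Put $Z=YX$ and $Z_i=Y_iX_i$, which lie in $B_d(r)$. The expected and empirical risks of $g_\theta$ are then
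\begin{equation}
R(\theta)=\E[\ell(\theta\cdot Z)],\qquad
\hat R(\theta)=\frac1n\sum_{i=1}^n\ell(\theta\cdot Z_i).
\end{equation}
Both are continuous in $\theta$, so the largest gap
\begin{equation}
\Delta:=\max_{\theta\in B_d(r)}|R(\theta)-\hat R(\theta)|
\end{equation}
is a random variable. We will use Hoeffding's lemma in the following form.

\begin{prop}[\cite{hoeffding}]\label{prop:hoeffding}
Let $V$ be the average of $n$ independent random variables with values in an interval of length $K$. Then, for every $\lambda\in\mathbb{R}$,
\begin{equation}
\E\big[e^{\lambda(V-\E[V])}\big]\le e^{\lambda^2K^2/(8n)}.
\end{equation}
\end{prop}

Indeed, for $n=1$ the logarithm of the left side and its first derivative vanish at $\lambda=0$. Its second derivative is the variance of a distribution on the same interval, hence at most $K^2/4$. Independence gives the general case.

\subsection{Classification-Calibration}

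For a posterior probability $\eta\in[0,1]$ of the label $1$, the conditional risk of a score $f$ is
\begin{equation}
L_\eta(f)=\eta\,\ell(f)+(1-\eta)\,\ell(-f).
\end{equation}
We extend it to $f=\pm\infty$ by taking limits.

\begin{definition}[{\cite[Def.~1]{bartlett}}]
The loss $\ell$ is classification-calibrated if, whenever $\eta\ne1/2$,
\begin{equation}\label{eq:cc}
\inf_{f:\,f(2\eta-1)\le0}L_\eta(f)>\inf_{f\in\mathbb{R}}L_\eta(f).
\end{equation}
\end{definition}

\section{Results}

\subsection{Calibration of $\alpha$-loss}

We begin with calibration, which is not needed for the generalization bound.

\begin{theorem}[{\cite[Thm.~1]{source}}]
For every $\alpha\in[1,\infty]$, the loss $\ell$ is classification-calibrated. The unique minimizer of $L_\eta$ on $[-\infty,\infty]$ is $f^*=\alpha\,\sigma^{-1}(\eta)$, unless $(\alpha,\eta)=(\infty,1/2)$, in which case $L_\eta$ is constant. With $A=\eta^\alpha+(1-\eta)^\alpha$, the minimum equals
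\begin{equation}\label{eq:min}
\begin{cases}
-\eta\log\eta-(1-\eta)\log(1-\eta) & \alpha=1,\\
\frac{\alpha}{\alpha-1}\left(1-A^{1/\alpha}\right) & \alpha\in(1,\infty),\\
\min\{\eta,1-\eta\} & \alpha=\infty.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:der}, $\ell'(f)=e^{-f/\alpha}\ell'(-f)$. Hence,
\begin{equation}
L_\eta'(f)=|\ell'(-f)|\,\big(1-\eta-\eta e^{-f/\alpha}\big).
\end{equation}
This vanishes identically in the exceptional case. Otherwise it is negative for $f<f^*$ and positive for $f>f^*$, also when $f^*$ is infinite. If $\eta\neq1/2$, then $f^*$ has the sign of $2\eta-1$, so the left side of \eqref{eq:cc} is $L_\eta(0)>L_\eta(f^*)$. To obtain \eqref{eq:min}, substitute $\sigma(f^*)=\eta^\alpha/A$ if $\alpha<\infty$, and $f^*=\pm\infty$ if $\alpha=\infty$.
\end{proof}

The middle case of \eqref{eq:min} is stated as in \cite{journal}. In the formula printed in \cite{source}, the exponent $\alpha+1-1/\alpha$ should read $\alpha^2/(\alpha-1)$.

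\subsection{Generalization of $\alpha$-loss under Logistic Regression}

We now prove the main result.

\begin{theorem}\label{thm:main}
For every $\alpha\in[1,\infty]$, there is a constant $K$, depending only on $\alpha$, $r$, and $d$, such that for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta\le K\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Q=[-2r,r]^d$ and $w(u)=\prod_{j=1}^d(u_j+2r)$, and define
\begin{equation}
h(u,z)=3^d\,\frac{\partial^d}{\partial u_1\cdots\partial u_d}\big[w(u)\,\ell(u\cdot z)\big].
\end{equation}
By continuity, the values of $h$ on $Q\times B_d(r)$ lie in an interval of some finite length $K>0$. For $u\in Q$, consider the sampling error
\begin{equation}
D(u)=\frac1n\sum_{i=1}^n h(u,Z_i)-\E[h(u,Z)].
\end{equation}

Let $\theta\in B_d(r)$, and integrate $h$ one coordinate at a time over the box $Q_\theta=\prod_j[-2r,\theta_j]\subset Q$. The lower limits contribute nothing, since $w$ vanishes on each hyperplane $u_j=-2r$. Thus,
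\begin{equation}\label{eq:ftc}
3^dw(\theta)\,\ell(\theta\cdot z)=\int_{Q_\theta}h(u,z)\,du.
\end{equation}
Averaging over $z=Z_1,\ldots,Z_n$ and subtracting the expectation gives $3^dw(\theta)(\hat R(\theta)-R(\theta))=\int_{Q_\theta}D(u)\,du$. Moreover, $3^dw(\theta)\ge(3r)^d$, which is the volume $|Q|$ of $Q$. Therefore,
\begin{equation}\label{eq:average}
\Delta\le\frac1{|Q|}\int_Q|D(u)|\,du.
\end{equation}

Now apply Jensen's inequality to \eqref{eq:average}, and then Proposition~\ref{prop:hoeffding} at each fixed $u$, using $e^{|x|}\le e^x+e^{-x}$. For $\lambda>0$, we get
\begin{equation}
\E\big[e^{\lambda\Delta}\big]\le\frac1{|Q|}\int_Q\E\big[e^{\lambda|D(u)|}\big]du\le2e^{\lambda^2K^2/(8n)}.
\end{equation}
For $t>0$, Markov's inequality with $\lambda=4nt/K^2$ yields $\Prob(\Delta>t)\le2e^{-2nt^2/K^2}$, which is \eqref{eq:main}.
\end{proof}

The theorem of Sypherd \textit{et al.}~is a special case.

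\begin{corollary}[{\cite[Thm.~2]{source}}]\label{cor:source}
Let $\Theta\subset B_d(r)$, $n\ge1$, $\delta\in(0,1)$, and $m\ge1$. With probability at least $1-\delta$, every local minimizer $\hat\theta_n$ of $\hat R$ on $\Theta$ satisfies
\begin{equation}\label{eq:source}
|R(\hat\theta_n)-\hat R(\hat\theta_n)|\le C_\alpha\!\left(\!\sqrt{\frac{\log n}{n}}+\sqrt{\frac{\log(4m/\delta)}{2n}}\right)\!,
\end{equation}
where $C_\alpha$ does not depend on $n$, $\delta$, $m$, or the distribution.
\end{corollary}

\begin{proof}
The left side is at most $\Delta$. Take $C_\alpha=K$.
\end{proof}

\subsection{Relation to the Original Statement}

In \cite{source}, $n$ is required to be large and $m$ is the number of critical points of $R$. Writing $X^{[y]}$ for $X$ conditioned on $Y=y$, it is also assumed there that $X^{[1]}$ and $-X^{[-1]}$ have the same distribution, that $\E[X^{[1]}]\ne0$, and that
\begin{equation}\label{eq:hyp}
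1-\sigma(-r^2)^2<\frac{\|\E[X^{[1]}]\|}{\E[\|X^{[1]}\|]}.
\end{equation}
Corollary~\ref{cor:source} needs none of these assumptions.

The count $m$ requires some care. Under these assumptions $Z$ is distributed as $X^{[1]}$. Since $\sigma(-r^2)^2\le-\ell'(t)\le1$ for $|t|\le r^2$, every $\theta\in B_d(r)$ satisfies
\begin{equation*}
\|\nabla R(\theta)+\E[Z]\|\le\big(1-\sigma(-r^2)^2\big)\E[\|Z\|]<\|\E[Z]\|.
\end{equation*}
Thus $\nabla R$ has no zero in the ball, as the appendix of \cite{source} also observes. For \eqref{eq:source} to be meaningful, one must count constrained critical points, replace $m$ by $\max\{m,1\}$, or omit the second term when $m=0$.

Theorem~\ref{thm:main} covers each of these readings. It allows any $m\ge1$, and it includes minimizers on the boundary of $\Theta$. Also, for fixed $\delta$ and any prescribed $C_\alpha>0$, the right side of \eqref{eq:main} is smaller than the first term of \eqref{eq:source} alone once $n$ is large.

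\subsection{Comparison with Earlier Proofs}

All the proofs discussed in the Introduction rely on Hoeffding's lemma. Table~\ref{table} lists what else each of them needs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.25\columnwidth}|p{0.63\columnwidth}|}
\hline
Proof & Ingredients besides Hoeffding's lemma\\
\hline\hline
Landscape \cite{source} & Uniform convergence of gradients and Hessians, pairing of critical points \cite{mei}, four regularity conditions, Lipschitz estimates, union bound\\
\hline
Rademacher \cite{journal} & McDiarmid's inequality, symmetrization, contraction lemma, complexity of linear classes\\
\hline
Net, as in \cite{sco} & Covering number, Lipschitz estimate, union bound, mesh tuned to $n$ (loses a factor $\sqrt{\log n}$)\\
\hline
Theorem~\ref{thm:main} & Identity \eqref{eq:ftc}, Jensen's inequality\\
\hline
\end{tabular}
\caption{Ingredients of the Proofs}
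\label{table}
\end{table}

The saving comes from the fact that \eqref{eq:ftc} is exact and does not involve $n$. There is no approximation error to balance, and no maximum over $\theta$ remains when probability enters. The price is that $K$ grows at least exponentially in $d$, since $h(u,0)=3^d\ell(0)$ and our bound on $h$ involves $d$ derivatives of $\ell$. The statement in \cite{source} asks only for a constant independent of $n$, so this does not weaken it. The constants in \cite{journal}, however, are far smaller in high dimension. The following result shows that they too can be had without symmetrization or the contraction lemma.

\begin{prop}\label{prop:free}
For every $\alpha\in[1,\infty]$, $n\ge1$, and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\Delta\le2r^2\left(\frac1{\sqrt n}+\sqrt{\frac{\log(2/\delta)}{2n}}\right).
\end{equation}
In particular, \eqref{eq:source} holds with $C_\alpha=2r^2$ for all $n\ge3$.
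\end{prop}

The proof is in the Appendix. Theorem~\ref{thm:main} and Corollary~\ref{cor:source} do not depend on it.

\section{Concluding Remarks}

We have shown that the generalization bound for $\alpha$-loss follows from smoothness and boundedness alone, with no information about the landscape of the risk. The proof of Theorem~\ref{thm:main} uses only that $\ell$ has $d$ continuous derivatives. It therefore applies unchanged to the range $\alpha\in(0,1)$ studied in \cite{journal}, and to any other smooth margin-based loss.

\section{Appendix}

\subsection{Background for Proposition~\ref{prop:free}}

We compare $\ell$ with a linear loss by following the worst parameter as one sample is added. Identity \eqref{eq:mecke} below, which we derive directly, is an instance of Mecke's formula \cite[Ch.~4]{last}. Expressing a gap through the effect of one sample is an idea from algorithmic stability \cite{stability}. The comparison takes the place of the contraction principle of Ledoux and Talagrand \cite[Thm.~4.12]{lt}.

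The only result we quote is McDiarmid's inequality \cite{mcdiarmid}. If $F$ is a function of $n$ independent random variables, and changing any one of them changes $F$ by at most $c$, then $\Prob(F>\E[F]+t)\le e^{-2t^2/(nc^2)}$ for all $t>0$.

\subsection{Proof of Proposition~\ref{prop:free}}

Fix $s\in\{-1,1\}$, and put $\phi(t)=s(\ell(0)-\ell(t))$ and $\psi(t)=st$. By \eqref{eq:der}, $|\phi(t)|\le|t|$ and
\begin{equation}\label{eq:mono}
\phi(a)\ge\phi(b)\implies\phi(a)-\phi(b)\le\psi(a)-\psi(b).
\end{equation}
Extend $Z_1,\ldots,Z_n$ to an infinite i.i.d.\ sequence, and let $N$ be an independent Poisson variable with mean $n$. For $f\in\{\phi,\psi\}$ and $k\ge0$, define
\begin{equation}
G_k^f(\theta)=\sum_{i=1}^kf(\theta\cdot Z_i)-n\,\E[f(\theta\cdot Z)].
\end{equation}

Let $T$ be a finite ordered subset of $B_d(r)$, and let $\theta_k$ be the first maximizer of $G_k^\phi$ in $T$. Since $\theta_k$ is a symmetric function of $Z_1,\ldots,Z_k$ and is independent of $Z_{k+1}$,
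\begin{equation*}
\E[G_k^f(\theta_k)]=k\,\E[f(\theta_k\cdot Z_k)]-n\,\E[f(\theta_k\cdot Z_{k+1})],
\end{equation*}
where the first term is absent for $k=0$. Averaging over $k$ and using $k\,\Prob(N=k)=n\,\Prob(N=k-1)$, we obtain
\begin{multline}\label{eq:mecke}
\E[G_N^f(\theta_N)]\\
=n\,\E\big[f(\theta_{N+1}\cdot Z_{N+1})-f(\theta_N\cdot Z_{N+1})\big].
\end{multline}

By optimality, $G_{k+1}^\phi(\theta_{k+1})\ge G_{k+1}^\phi(\theta_k)$ and $G_k^\phi(\theta_{k+1})\le G_k^\phi(\theta_k)$. Subtracting gives $\phi(\theta_{k+1}\cdot Z_{k+1})\ge\phi(\theta_k\cdot Z_{k+1})$. Hence \eqref{eq:mono} and \eqref{eq:mecke} imply that
\begin{align}
\E\Big[\max_TG_N^\phi\Big]&\le\E[G_N^\psi(\theta_N)]\nonumber\\
&\le r\,\E\Big\|\sum_{i=1}^NZ_i-n\,\E[Z]\Big\|\le r^2\sqrt n.
\end{align}
In the last step, conditioning on $N$ shows that the squared norm has mean $n\,\E[\|Z\|^2]\le nr^2$.

Next, $|G_N^\phi-G_n^\phi|\le r^2|N-n|$ on $T$, and $\E|N-n|\le\sqrt n$. Also, $G_n^\phi=sn(R-\hat R)$. Letting $T$ increase to a dense subset of $B_d(r)$, we conclude that $\Delta_s:=\max_{B_d(r)}s(R-\hat R)$ satisfies
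\begin{equation}
\E[\Delta_s]\le\frac{2r^2}{\sqrt n}.
\end{equation}
Changing one sample changes $\Delta_s$ by at most $2r^2/n$. By McDiarmid's inequality, $\Delta_s$ exceeds its mean by more than $2r^2\sqrt{\log(2/\delta)/(2n)}$ with probability at most $\delta/2$. Since $\Delta=\max\{\Delta_1,\Delta_{-1}\}$, the proposition follows. \qed

\end{document}
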